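# Optimal rates for consistent split equality problems using an inertial step of residual length

Claude

*Autonomous unpublished manuscript*

*Abstract.* In an algorithm of Jolaoso and Mewomo for split equality problems, the user specifies the length of the inertial step rather than its coefficient. We show that this device gives optimal acceleration when the length is tied to the residual. Let $f\ge 0$ be a convex function with $L$-Lipschitz gradient on a real Hilbert space, and suppose that its set $S$ of zeros in a closed convex set $K$ is nonempty. Before each projected gradient step of size $\gamma=1/(21L)$, we move a distance $\frac12\sqrt{\gamma f(z_n)}$ along the last displacement. This two-step recursion has no iteration counter and no restart, and it satisfies
$$f(z_n)\le 378L\operatorname{dist}(z_m,S)^2/(n-m)^2\quad\text{for all } m<n.$$
It therefore has Nesterov's rate and, under quadratic growth, the accelerated linear rate without knowing the growth constant. The iterates converge weakly. Backtracking removes the need to know $L$, and hence the operator norms in a split equality problem. In finite dimension, a monotone variant has a trajectory of finite length and satisfies $\sum_n\sqrt{f(z_n)}<\infty$.

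*Keywords:* split equality; inertial algorithm; acceleration; closed-loop momentum; error bound; self-contracted sequence

*Classification:* 47J25, 65K05, 90C25

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A\colon H_1\to H_3$ and $B\colon H_2\to H_3$. The split equality problem (SEP) of A. Moudafi [18] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
It is called consistent if it has a solution. Its basic algorithm is the iteration of C. L. Byrne and A. Moudafi [9],
$$\begin{aligned}x_{n+1}&=P_C(x_n-\gamma_nA^*(Ax_n-By_n)),\\ y_{n+1}&=P_Q(y_n+\gamma_nB^*(Ax_n-By_n)).\end{aligned} \tag{1.2}$$
J. Zhao [24] avoided the norms $\|A\|$ and $\|B\|$ by selecting
$$0<\gamma_n<\frac{2\|r_n\|^2}{\|A^*r_n\|^2+\|B^*r_n\|^2},\qquad r_n=Ax_n-By_n. \tag{1.3}$$

Put $z=(x,y)$, $K=C\times Q$ and $f(z)=\frac12\|Ax-By\|^2$. Then (1.2) is the projected gradient method, and (1.1) is an instance of the problem
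$$\text{find } z\in S:=\{z\in K: f(z)=0\}, \tag{1.4}$$
where $f\ge0$ is convex with $L$-Lipschitz gradient and $K$ is closed and convex. Problem (1.4) also contains unconstrained smooth convex minimization with known optimal value.

**1.1 Inertial steps of given length.** An inertial algorithm applies its basic step at the point $z_n+\alpha_n(z_n-z_{n-1})$. Usually $\alpha_n$ is bounded by a constant below one, and one often assumes $\sum_n\alpha_n\|z_n-z_{n-1}\|<\infty$, see for instance [11]. L. O. Jolaoso and O. T. Mewomo [16] instead took
$$\alpha_n=\frac{\omega_n}{\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|}, \tag{1.5}$$
with no upper bound on $\alpha_n$. The inertial step then has the given length $\omega_n$, and the past enters only through a direction.

In [16] the lengths are negligible compared with a viscosity parameter, and the inertial step is treated as a perturbation. The experiments reported there show a large gain from inertia, but no rate is proved. This leads to the question whether a step of given length can provably accelerate, and how the length should be chosen.

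**1.2 Accelerated methods.** The benchmark is the method of Yu. Nesterov [20], in the form given by A. Beck and M. Teboulle.

**Theorem 1.1** ([6]). *Suppose that $S\neq\emptyset$ in (1.4). Let $\bar z_1=z_0$, $t_1=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$ and*
$$z_n=P_K\Big(\bar z_n-\frac1L\nabla f(\bar z_n)\Big),\qquad \bar z_{n+1}=z_n+\frac{t_n-1}{t_{n+1}}(z_n-z_{n-1}).$$
*Then $f(z_n)\le 2L\operatorname{dist}(z_0,S)^2/(n+1)^2$.*

In high dimension, the order $n^{-2}$ cannot be improved by methods that move in the span of the computed gradients. For $\mu$-strongly convex functions, such methods need the order of $\sqrt{L/\mu}\,\ln(1/\varepsilon)$ iterations. Both lower bounds hold already for quadratics [21, Theorems 2.1.7 and 2.1.13], and thus for (1.1) with $Q$ a singleton. The word "optimal" below refers to these orders.

The coefficients in Theorem 1.1 depend on the iteration counter and not on the problem. Y. Arjevani and O. Shamir [1] showed that coefficients scheduled from $L$ alone cannot give the accelerated linear rate. If they are also constant in time, they cannot give the rate $n^{-2}$ either. The standard remedy is to restart the schedule [19], [22]. The alternative is an inertial rule that reads only the current state. H. Attouch, R. I. Boţ and E. R. Csetnek [2] studied this question for closed-loop damping. When the optimal value is known, the closest results that we know are the following.

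- M. Barré, A. Taylor and A. d'Aspremont [4] compute the momentum from the optimal value. For strongly convex functions, their worst-case guarantee is of order $(L/\mu)^{3/4}\ln(1/\varepsilon)$ iterations.
- S. Maier, C. Castera and P. Ochs [17] construct an autonomous differential equation whose rate is arbitrarily close to $t^{-2}$.
- B. Goujaud, A. Taylor and A. Dieuleveut [14] obtain an optimal rule for unconstrained quadratics.

In this paper we use the rule (1.5), with the Hilbert norm of the product space and with the length determined by the residual:
$$\bar z_n=z_n+\frac{\sqrt{\gamma f(z_n)}}{2}\,\frac{z_n-z_{n-1}}{\|z_n-z_{n-1}\|},\qquad z_{n+1}=P_K(\bar z_n-\gamma\nabla f(\bar z_n)). \tag{1.6}$$
Our contributions are as follows.

- For (1.4) with $S\ne\emptyset$ and $\gamma=1/(21L)$, the recursion (1.6) obeys the optimal bound *from every starting time at once*:
$$f(z_n)\le\frac{378L\operatorname{dist}(z_m,S)^2}{(n-m)^2},\qquad 0\le m<n.$$
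Consequently it has the rate $o(n^{-2})$, and under quadratic growth it halves the distance to $S$ every $O(\sqrt{L/\mu})$ steps. This replaces the exponent $3/4$ of [4] by $1/2$. It also reaches, in discrete time, the rate approached in [17]. A backtracking version needs no operator norm (Theorems 3.7 and 3.8, Corollary 3.12).
- In finite dimension, with $S\neq\emptyset$, a monotone variant has the same rates in $O$-form and a trajectory of finite length. No error bound is needed. The summability of the inertial steps is thus a conclusion rather than a hypothesis, and $\sum_n\sqrt{f(z_n)}<\infty$. For a decreasing sequence, this is stronger than the estimate $\sum_nnf(z_n)<\infty$ known for Nesterov-type methods [3] (Theorem 3.10).
- If $K$ contains an unconstrained minimizer, a *constant* length reaches a given accuracy without knowledge of the optimal value. It loses only the square root of a logarithm (Theorem 3.11).

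Restarted methods attain the same orders of complexity [22]. What is new, to our knowledge, is that a single time-invariant two-step recursion attains them, and that acceleration is compatible with finite length.

The formal continuous limit of (1.6) is a search trajectory of A. Griewank [15], and a speed that vanishes with the objective is also used in [13]. The idea of maintaining an acute angle between the search direction and the direction to a solution goes back to [10].

Our results do not cover the general monotone inclusions and quasi-nonexpansive mappings of [16]. In infinite dimension we prove strong convergence only under additional hypotheses.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$, and $\operatorname{sgn}0=0$. For $z,w,p\in H$,
$$\|z-p\|^2-\|w-p\|^2=2\langle p-w,w-z\rangle+\|w-z\|^2. \tag{2.1}$$

**Lemma 2.1** (see [21]). *Let $f\colon H\to[0,\infty)$ have an $L$-Lipschitz gradient. Then, for all $z,w\in H$,*

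(i) $f(w)\le f(z)+\langle\nabla f(z),w-z\rangle+\frac L2\|w-z\|^2$;

(ii) $|\sqrt{f(w)}-\sqrt{f(z)}|\le\sqrt{L/2}\,\|w-z\|$.

Part (i) is the descent lemma. With $w=z-\nabla f(z)/L$, it gives $\|\nabla f(z)\|^2\le2Lf(z)$. So the gradient of $\sqrt{f+\varepsilon}$ has norm at most $\sqrt{L/2}$ for every $\varepsilon>0$, which gives (ii).

**Lemma 2.2** ([6]). *Let $f$ be convex and differentiable on $H$, and let $K$ be nonempty, closed and convex. Let $\gamma>0$, $\bar z\in H$ and $w=P_K(\bar z-\gamma\nabla f(\bar z))$. If*
$$f(w)\le f(\bar z)+\langle\nabla f(\bar z),w-\bar z\rangle+\frac1{2\gamma}\|w-\bar z\|^2, \tag{2.2}$$
*then $2\gamma(f(w)-f(p))\le\|\bar z-p\|^2-\|w-p\|^2$ for every $p\in K$.*

**Lemma 2.3** ([5, Theorem 5.5]). *Let $\emptyset\ne S\subset H$. Suppose that $\|z_n-p\|$ is nonincreasing for every $p\in S$, and that every weak sequential cluster point of $\{z_n\}$ lies in $S$. Then $\{z_n\}$ converges weakly to a point of $S$.*

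A sequence $\{p_j\}$ is called *self-contracted* if $\|p_j-p_l\|\le\|p_i-p_l\|$ whenever $i\le j\le l$.

**Lemma 2.4** ([12]). *For each dimension $\nu$ there is a constant $\kappa_\nu$ such that every bounded self-contracted sequence in $\mathbb R^\nu$ satisfies*
$$\sum_j\|p_{j+1}-p_j\|\le\kappa_\nu\operatorname{diam}\{p_j\}.$$

The result of [12] concerns curves that need not be continuous. Lemma 2.4 is its piecewise constant case.

## 3. Main results

We state the algorithm, prove its basic estimate, and then derive the consequences. The standing hypotheses are these.

(a) $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

(b) $f\colon H\to[0,\infty)$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

The set $S$ is defined by (1.4). We say so explicitly whenever it is required to be nonempty.

**Algorithm 3.1.** *Step 1:* Take $z_0\in K$ with $f(z_0)>0$, and put $v_0=0$. Fix one of the two options in Step 3.

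*Step 2:* Given $z_n$ and $v_n$, select $\gamma_n>0$ according to Assumption 3.2 and compute
$$\omega_n=\tfrac12\sqrt{\gamma_nf(z_n)},\qquad \bar z_n=z_n+\omega_nv_n,\qquad w_n=P_K(\bar z_n-\gamma_n\nabla f(\bar z_n)). \tag{3.1}$$

*Step 3:* Put $v_{n+1}=\operatorname{sgn}(w_n-z_n)$, and define $z_{n+1}$ as follows.

- *Option I:* $z_{n+1}=w_n$.
- *Option II:* $z_{n+1}=w_n$ if $f(w_n)\le f(z_n)$, and $z_{n+1}=z_n$ otherwise.

Option I with a constant stepsize is the recursion (1.6), started from $z_{-1}=z_0$. Option II refuses an uphill move but keeps its direction, in the spirit of [7].

**Assumption 3.2.** The stepsize and the points in (3.1) satisfy:

(C1) inequality (2.2) holds for $(\gamma,\bar z,w)=(\gamma_n,\bar z_n,w_n)$;

(C2) $f(w_n)\ge\frac34f(z_n)$.

We abbreviate $f_n=f(z_n)$. By (C2), in both options, $f_{n+1}\ge\frac34f_n>0$ for all $n$.

We begin with two estimates for a step of arbitrary length.

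**Lemma 3.3.** *Let $z\in K$, $\|v\|\le1$, $\omega\ge0$ and $\gamma>0$. Put $\bar z=z+\omega v$ and $w=P_K(\bar z-\gamma\nabla f(\bar z))$, and suppose that (2.2) holds. Then*
$$\|w-z\|^2\le\omega^2+2\gamma(f(z)-f(w)), \tag{3.2}$$
*and, for every $p\in K$,*
$$\langle p-w,w-z\rangle\ge\omega\langle p-z,v\rangle+\gamma\big(2f(w)-f(z)-f(p)\big)-\omega^2. \tag{3.3}$$

PROOF: Expanding $\|\bar z-p\|^2$ in Lemma 2.2 gives
$$2\gamma(f(w)-f(p))\le\|z-p\|^2-\|w-p\|^2-2\omega\langle p-z,v\rangle+\omega^2.$$
The choice $p=z$ gives (3.2). For general $p$, substitute (2.1) and then bound $\|w-z\|^2$ by (3.2). This gives (3.3). $\square$

**Lemma 3.4.** *Let $z,v,\omega,\gamma,\bar z,w$ be as in Lemma 3.3, without assuming (2.2). Suppose that $f(z)>0$, $\omega^2\le\gamma f(z)/4$ and $\gamma\le1/(21L)$. Then (2.2) holds and $f(w)\ge\frac34f(z)$.*

PROOF: Inequality (2.2) follows from Lemma 2.1 (i). Put $t=\sqrt{f(w)/f(z)}$ and suppose that $t<\sqrt3/2$. By Lemma 2.1 (ii) and (3.2),
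$$(1-t)^2f(z)\le\frac L2\|w-z\|^2\le\gamma L\Big(\frac98-t^2\Big)f(z).$$
The function $(1-t)^2/(9/8-t^2)$ decreases on $[0,1]$, because its derivative has the sign of $(1-t)(t-9/8)$. Hence
$$\gamma L\ge\frac83\Big(1-\frac{\sqrt3}2\Big)^2>\frac1{21},$$
which is a contradiction. $\square$

**Remark 3.5.** Lemma 3.4 gives two ways to satisfy Assumption 3.2.

(1) If $L$ is known, take $\gamma_n=1/(21L)$. No test is needed.

(2) Otherwise, fix any $\gamma_{-1}>0$. At iteration $n$, try $2\gamma_{n-1},\gamma_{n-1},\gamma_{n-1}/2,\dots$ in (3.1) until (C1) and (C2) hold. Then
$$\gamma_n\ge\min\{\gamma_{-1},1/(42L)\}.$$
The first $n$ iterations use $2n+\log_2(\gamma_{-1}/\gamma_{n-1})$ trials, which is at most $2n+\log_2\max\{1,42L\gamma_{-1}\}$.

Call a point $p\in K$ *$n$-low* if $f(p)\le f_k/8$ for all $0\le k<n$. A point of $S$ is $n$-low for every $n$. For a given $p$, write
$$u_k=\langle p-z_k,v_k\rangle,\qquad d_k=\|z_k-p\|.$$
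Thus $u_k$ measures how far $p$ lies ahead in the direction of motion, and $u_k\le d_k$. The next lemma is the key to the paper. It shows that $u_k$ gains half a step length at each iteration, and that its losses telescope.

**Lemma 3.6.** *Let $p$ be $n$-low. In both options, for $0\le k<n$ we have $u_k\ge0$, $d_{k+1}\le d_k$ and*
$$u_{k+1}\ge\Big(\frac{f_{k+1}}{f_k}\Big)^4\Big(u_k+\frac{\omega_k}2\Big). \tag{3.4}$$
*If $z_{k+1}=w_k$, then also*
$$d_k^2-d_{k+1}^2\ge2\omega_k\Big(u_k+\frac{\omega_k}2\Big). \tag{3.5}$$

PROOF: We have $u_0=0$, and (3.4) propagates nonnegativity. So we may assume that $u_k\ge0$.

Recall that $\gamma_kf_k=4\omega_k^2$. By (C2) and the choice of $p$,
$$\gamma_k\big(2f(w_k)-f_k-f(p)\big)\ge\frac38\gamma_kf_k=\frac32\omega_k^2.$$
Therefore (3.3) gives
$$\langle p-w_k,w_k-z_k\rangle\ge\omega_k\Big(u_k+\frac{\omega_k}2\Big)>0. \tag{3.6}$$
In particular $s:=\|w_k-z_k\|>0$. Put $\rho=f(w_k)/f_k>0$. By (3.2) and the convexity of $\rho\mapsto\rho^{-8}$,
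$$s^2\le\omega_k^2\big(1+8(1-\rho)\big)\le\omega_k^2\rho^{-8}. \tag{3.7}$$
Dividing (3.6) by $s$, we obtain
$$\langle p-w_k,v_{k+1}\rangle\ge\rho^4\Big(u_k+\frac{\omega_k}2\Big). \tag{3.8}$$

If $z_{k+1}=w_k$, then (3.8) is (3.4). Moreover, (2.1) and (3.6) give (3.5), and hence $d_{k+1}\le d_k$.

Otherwise $z_{k+1}=z_k$ and $\rho>1$. Then $f_{k+1}=f_k$ and $d_{k+1}=d_k$, and (3.8) gives
$$u_{k+1}=\langle p-w_k,v_{k+1}\rangle+s\ge u_k+\frac{\omega_k}2.$$
This is (3.4) again. $\square$

The stepsize does not appear in the factor $(f_{k+1}/f_k)^4$. This is why the main estimate needs no relation between successive stepsizes.

**Theorem 3.7.** *Assume (a) and (b), and let $\{z_n\}$ be generated by Algorithm 3.1. Let $0\le m<n$, let $p$ be $n$-low, and put $\tau=\sum_{k=m}^{n-1}\sqrt{\gamma_k}$. With Option I,*
$$\tau^2f(z_n)\le18^{9/8}\,(d_m^2-d_n^2)^{7/8}\,d_n^{1/4}\le18\,\|z_m-p\|^2. \tag{3.9}$$
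*With Option II,*
$$\tau^2f(z_n)\le8100\,\|z_m-p\|^2. \tag{3.10}$$

PROOF: For $m\le k\le n$, define
$$V_k=\sum_{i=m}^{k-1}\sqrt{\gamma_i}\,f_i^{-7/2}.$$
We have $\frac12\omega_kf_k^{-4}=\frac14(V_{k+1}-V_k)$ and $u_m\ge0$. Dividing (3.4) by $f_{k+1}^4$ and summing therefore gives
$$u_k\ge\frac14f_k^4V_k\quad(m\le k\le n),\qquad u_k+\frac{\omega_k}2\ge\frac14f_k^4V_{k+1}\quad(m\le k<n). \tag{3.11}$$
In particular,
$$V_n\le4d_nf_n^{-4}. \tag{3.12}$$
We also use the elementary bound
$$\sum_{k=m}^{n-1}\frac{V_{k+1}-V_k}{V_{k+1}^{\,\beta}}\le\int_0^{V_n}t^{-\beta}\,dt=\frac{V_n^{1-\beta}}{1-\beta},\qquad0<\beta<1. \tag{3.13}$$

*Option I.* Put $\Delta=d_m^2-d_n^2$. Summing (3.5) and using (3.11), we get
$$\sum_{k=m}^{n-1}\sqrt{\gamma_k}\,f_k^{9/2}V_{k+1}\le4\Delta. \tag{3.14}$$
Now write
$$\sqrt{\gamma_k}=\Big(\sqrt{\gamma_k}\,f_k^{9/2}V_{k+1}\Big)^{7/16}\Big((V_{k+1}-V_k)V_{k+1}^{-7/9}\Big)^{9/16}.$$
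Hölder's inequality, together with (3.14), (3.13) and (3.12), gives
$$\tau\le(4\Delta)^{7/16}\Big(\frac92V_n^{2/9}\Big)^{9/16}\le18^{9/16}\Delta^{7/16}d_n^{1/8}f_n^{-1/2}.$$
Squaring yields the first inequality in (3.9). For the second, the weighted inequality between means gives
$$\Delta^{7/8}(d_n^2)^{1/8}\le\Big(\frac{7^7}{8^8}\Big)^{1/8}(\Delta+d_n^2).$$
It remains to note that $\Delta+d_n^2=d_m^2$ and $18\cdot7^7<8^8$.

*Option II.* For $m\le k<n$ we have $u_{k+1}\le d_m$ and $f_{k+1}\ge\frac34f_k$. So (3.11) gives
$$V_{k+1}\le4(4/3)^4d_mf_k^{-4}\le13d_mf_k^{-4}.$$
Hence
$$\sqrt{\gamma_k}=f_k^{7/2}(V_{k+1}-V_k)\le(13d_m)^{7/8}\,\frac{V_{k+1}-V_k}{V_{k+1}^{7/8}}.$$
By (3.13) and (3.12),
$$\tau\le8(13d_m)^{7/8}V_n^{1/8}\le8\cdot13^{7/8}4^{1/8}\,d_mf_n^{-1/2}\le90\,d_mf_n^{-1/2}.$$
This proves (3.10). $\square$

Because $m$ is arbitrary in Theorem 3.7, the algorithm behaves as if it had been restarted at every iteration. We now draw the consequences.

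**Theorem 3.8.** *Assume (a), (b) and $S\ne\emptyset$. Let $\{z_n\}$ be generated by Algorithm 3.1 with $\gamma_n\ge\gamma>0$. Put $c=18$ for Option I and $c=8100$ for Option II, and let $R=\operatorname{dist}(z_0,S)$.*

(i) *For all $0\le m<n$,*
$$f(z_n)\le\frac{c\operatorname{dist}(z_m,S)^2}{\gamma(n-m)^2}. \tag{3.15}$$
*The distance from $z_n$ to each point of $S$ is nonincreasing, and $\{z_n\}$ converges weakly to some $z^*\in S$. With Option I, $n^2f(z_n)\to0$.*

(ii) *Suppose that, for some $\mu>0$ and $q\ge2$,*
$$\mu\operatorname{dist}(z,S)^q\le f(z)\quad\text{for all }z\in K\text{ with }\|z-P_Sz_0\|\le R.$$
*If $q=2$, then*
$$\|z_n-z^*\|\le2^{1-\lfloor n/N\rfloor}R,\qquad N=\big\lceil2\sqrt{c/(\gamma\mu)}\,\big\rceil.$$
*If $q>2$, then $\|z_n-z^*\|=O(n^{-2/(q-2)})$ and $f(z_n)=O(n^{-2q/(q-2)})$.*

(iii) *Suppose that, for some $p\in S$, every $z\in K$ satisfies $2p-z\in K$ and $f(2p-z)=f(z)$. Then $z_n\to z^*$ strongly.*

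PROOF: (i) The set $S$ is closed and convex. Theorem 3.7 with $p=P_Sz_m$ gives (3.15), and Lemma 3.6 gives the monotonicity of the distances.

In particular $f_n\to0$. Since $K$ is weakly closed and $f$ is weakly lower semicontinuous, every weak sequential cluster point lies in $S$. Lemma 2.3 then gives weak convergence.

For Option I, fix $p\in S$ and use (3.9) with $m=\lfloor n/2\rfloor$. The sequence $\{d_n\}$ converges, so $d_m^2-d_n^2\to0$. Hence $n^2f_n\to0$.

(ii) Put $\delta_n=\operatorname{dist}(z_n,S)$ and $E=c/(\gamma\mu)$. By (i), the sequence $\{\delta_n\}$ is nonincreasing, and all iterates lie in the ball where the error bound holds. Also $\|z^*-P_Sz_n\|\le\delta_n$ by weak lower semicontinuity of the norm, so $\|z_n-z^*\|\le2\delta_n$. From (3.15),
$$\delta_n^q\le\frac{E\,\delta_m^2}{(n-m)^2},\qquad m<n.$$
If $q=2$, this gives $\delta_{m+N}\le\delta_m/2$, and the claim follows.

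If $q>2$, put $a_j=\delta_{2^j}(4^j/E)^{1/(q-2)}$. Taking $m=2^j$ and $n=2^{j+1}$, we find
$$a_{j+1}^q\le4^{q/(q-2)}a_j^2.$$
Since $q>2$, the sequence $\{a_j\}$ is bounded. By monotonicity, $\delta_n=O(n^{-2/(q-2)})$. The bound on $f_n$ follows from (3.15) with $m=\lfloor n/2\rfloor$.

(iii) We adapt an argument of R. E. Bruck [8]. Translate so that $p=0$. Since $0<f_n\to0$, there are arbitrarily large $l$ with $f_l=\min_{k\le l}f_k$. For such an $l$, the point $-z_l/8$ lies in $K$, and convexity gives
$$f(-z_l/8)\le f(-z_l)/8=f_l/8.$$
So this point is $l$-low. By Lemma 3.6, $\frac98\|z_l\|\le\|z_m+z_l/8\|$ for all $m\le l$. Squaring and rearranging gives
$$\|z_m-z_l\|^2\le9\big(\|z_m\|^2-\|z_l\|^2\big).$$
Given two indices, we compare both with one such $l$ beyond them. Since $\{\|z_n\|\}$ converges, $\{z_n\}$ is a Cauchy sequence. $\square$

**Remark 3.9.** Theorem 3.7 also applies to inconsistent or noisy problems. Let $p\in K$ satisfy $f(p)\le\delta$ with $\delta>0$, and run Option I with $\gamma_n\ge\gamma$.

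If $n\ge1$ and $f_k\ge8\delta$ for all $k<n$, then $p$ is $n$-low and $f_n\ge6\delta$. By (3.9), the stopping test $f_n<8\delta$ is therefore met within $\|z_0-p\|\sqrt{3/(\gamma\delta)}$ iterations. Until then, the error $\|z_k-p\|$ never increases.

The iterates approach not only the solutions, but also all later iterates of sufficiently small value. In finite dimension this forces finite length. For the gradient flow, finite length was used to sharpen rates in [23].

**Theorem 3.10.** *Assume (a), (b), $S\ne\emptyset$ and $H=\mathbb R^\nu$. Let $\{z_n\}$ be generated by Option II with $\gamma_n\ge\gamma>0$. There is a constant $c_\nu$, depending only on $\nu$, such that*
$$\sum_{n=0}^\infty\omega_n\le c_\nu\operatorname{dist}(z_0,S).$$
*Consequently,*
$$\sum_{n=0}^\infty\|z_{n+1}-z_n\|\le\sqrt3\,c_\nu\operatorname{dist}(z_0,S),\qquad\sum_{n=0}^\infty\sqrt{f(z_n)}\le\frac{2c_\nu}{\sqrt\gamma}\operatorname{dist}(z_0,S).$$

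PROOF: The sequence $\{f_n\}$ is nonincreasing and tends to zero. Let $n_j$ be the first index with $f_{n_j}\le8^{-j}f_0$, and put $p_j=z_{n_j}$. Since $f_{n+1}\ge\frac34f_n$,
$$\tfrac34\,8^{-j}f_0\le f(p_j)\le8^{-j}f_0. \tag{3.16}$$
In particular $0=n_0<n_1<\cdots$.

*Step 1: The sequence $\{p_j\}$ is self-contracted.* Let $l\ge1$. For $k<n_{l-1}$ we have $f_k>8^{1-l}f_0\ge8f(p_l)$. So $p_l$ is $n_{l-1}$-low.

By Lemma 3.6, $\|p_j-p_l\|\le\|p_i-p_l\|$ for $i\le j\le l-1$. The same inequality is trivial for $j=l$. By Theorem 3.8 (i), the diameter of $\{p_j\}$ is at most $2\operatorname{dist}(z_0,S)$. Lemma 2.4 now gives
$$\sum_j\|p_{j+1}-p_j\|\le2\kappa_\nu\operatorname{dist}(z_0,S). \tag{3.17}$$

*Step 2: The lengths between two levels are controlled by the next chord.* Take $m=n_j$, $n=n_{j+1}$ and $p=p_{j+2}$, which is $n$-low. For $m\le k<n$, monotonicity and (3.16) give $f_n/f_k\ge3/32$. Iterating (3.4), we obtain
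$$\|p_{j+2}-p_{j+1}\|\ge u_n\ge\frac12\sum_{k=m}^{n-1}\Big(\frac{f_n}{f_k}\Big)^4\omega_k\ge\frac12\Big(\frac3{32}\Big)^4\sum_{k=m}^{n-1}\omega_k.$$
Summing over $j$ and using (3.17) proves the first claim, with $c_\nu=4(32/3)^4\kappa_\nu$.

Finally, (3.7) and (C2) give $\|z_{n+1}-z_n\|\le\sqrt3\,\omega_n$, while (3.1) gives $\sqrt{f_n}\le2\omega_n/\sqrt\gamma$. $\square$

The same mechanism works when the length is fixed in advance, as it is in (1.5). The optimal value is then not needed, but the guarantee concerns the first passage below a given level.

**Theorem 3.11.** *Assume (a). Let $g\colon H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that $g$ attains its minimum over $H$ at a point $p\in K$. Let $0<\gamma\le1/(21L)$, $\omega>0$, $z_{-1}=z_0\in K$ and*
$$\bar z_n=z_n+\omega\operatorname{sgn}(z_n-z_{n-1}),\qquad z_{n+1}=P_K(\bar z_n-\gamma\nabla g(\bar z_n)).$$
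*Put $R=\|z_0-p\|$. Then $g(z_n)-g(p)<4\omega^2/\gamma$ for some*
$$n\le5\,\frac R\omega\sqrt{\ln\max\{R/\omega,1\}}.$$

PROOF: The function $f=g-g(p)$ satisfies (b). Put $h_k=\gamma f(z_k)/\omega^2$ and $v_k=\operatorname{sgn}(z_k-z_{k-1})$, and define $u_k$ and $d_k$ as before. Let $n\ge1$ be such that $h_k\ge4$ for all $k<n$. It suffices to show that $n$ obeys the stated bound.

For $k<n$, Lemma 3.4 gives (2.2) and $h_{k+1}\ge\frac34h_k$. So $2h_{k+1}-h_k-1\ge h_k/4$, and Lemma 3.3 gives
$$\langle p-z_{k+1},z_{k+1}-z_k\rangle\ge\omega\Big(u_k+\frac{\omega h_k}4\Big),$$
$$\|z_{k+1}-z_k\|^2\le\omega^2\big(1+2(h_k-h_{k+1})\big)\le\omega^2e^{2(h_k-h_{k+1})}.$$
Starting from $u_0=0$, induction shows that $u_k\ge0$ and
$$e^{-h_{k+1}}u_{k+1}\ge e^{-h_k}\Big(u_k+\frac{\omega h_k}4\Big).$$
Iterating this inequality and using (2.1), we get
$$d_k^2-d_{k+1}^2\ge2\omega\Big(u_k+\frac{\omega h_k}4\Big)\ge\frac{\omega^2}2\sum_{i=0}^kh_ie^{h_k-h_i}. \tag{3.18}$$

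In particular $d_k\le R$. Since $\nabla f(p)=0$, Lemma 2.1 (i) then gives $4\le h_k\le(R/\omega)^2$ for $k<n$.

Let $N_j$ be the number of indices $k<n$ with $j\le h_k<j+1$. Sum (3.18) over $k<n$, and keep only the pairs $i\le k$ that belong to the same class. This gives
$$R^2\ge\frac{\omega^2}{4e}\sum_jjN_j^2.$$
By the Cauchy–Schwarz inequality,
$$n^2=\Big(\sum_jN_j\Big)^2\le\frac{4eR^2}{\omega^2}\sum_{4\le j\le(R/\omega)^2}\frac1j\le\frac{8eR^2}{\omega^2}\ln\frac R\omega.$$
Since $8e<25$, the proof is complete. $\square$

We finish by returning to split equality, with countably many constraints on each side. Let $C_i\subset H_1$ and $Q_i\subset H_2$, $i\ge1$, be closed convex sets, and let $\beta_i>0$ satisfy $\sum_i\beta_i=1$. Define
$$\Gamma=\Big\{(x,y): x\in C\cap\bigcap_iC_i,\ \ y\in Q\cap\bigcap_iQ_i,\ \ Ax=By\Big\},$$
$$f(x,y)=\frac12\|Ax-By\|^2+\frac12\sum_i\beta_i\big(\operatorname{dist}(x,C_i)^2+\operatorname{dist}(y,Q_i)^2\big). \tag{3.19}$$

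**Corollary 3.12.** *Suppose that $\Gamma\ne\emptyset$. Apply Option I to (3.19), with $K=C\times Q$ and the stepsizes of Remark 3.5 (2), which use no operator norm. Put*
$$\gamma=\min\Big\{\gamma_{-1},\frac1{42(\|A\|^2+\|B\|^2+1)}\Big\}.$$
*Then $z_n=(x_n,y_n)$ converges weakly to a point of $\Gamma$, and for all $m<n$,*
$$\|Ax_n-By_n\|^2+\sum_i\beta_i\big(\operatorname{dist}(x_n,C_i)^2+\operatorname{dist}(y_n,Q_i)^2\big)\le\frac{36\operatorname{dist}(z_m,\Gamma)^2}{\gamma(n-m)^2}.$$
*Parts (ii) and (iii) of Theorem 3.8 apply with $S=\Gamma$.*

PROOF: The function $\frac12\operatorname{dist}(\cdot,C_i)^2$ is convex and has the nonexpansive gradient $I-P_{C_i}$. The same holds for $Q_i$. These functions and their gradients all vanish at the components of a point of $\Gamma$. So the series in (3.19) and its termwise gradient converge uniformly on bounded sets.

Hence (b) holds with $L=\|A\|^2+\|B\|^2+1$, and $S=\Gamma$. Now apply Remark 3.5 (2) and Theorem 3.8. $\square$

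For the plain problem (1.1), Option I is simply the iteration (1.2) preceded by an inertial step of length $\sqrt{\gamma_n/8}\,\|Ax_n-By_n\|$.

## 4. Example

We compare the algorithms on a problem where the iterates can be computed exactly.

**Example 4.1.** Let $H_1=H_2=H_3=\mathbb R^2$ and $A=B=I$. For $0<\varepsilon<\pi/2$, let $C$ and $Q$ be the lines spanned by $a=(\cos\varepsilon,\sin\varepsilon)$ and $b=(\cos\varepsilon,-\sin\varepsilon)$, respectively. Put $\sigma=\sin\varepsilon$. The only solution of (1.1) is the origin, and we may take $L=2$.

At the point $z=(ta,tb)$ we have $f(z)=2\sigma^2t^2$ and $\|z\|=\sqrt2\,|t|$. A step of (1.2) multiplies $t$ by $1-2\gamma_n\sigma^2$, and the rule (1.3) means $0<\gamma_n<1$. We start from $t_{-1}=t_0=1$.

*Bounded inertia.* Suppose that $0\le\alpha_n\le\theta<1$ and $0<\gamma_n\le1$, with $4\sigma^2\le1-\theta$. This includes the non-inertial method. The displacement $s_n=t_{n-1}-t_n$ satisfies
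$$s_{n+1}=\alpha_ns_n+2\gamma_n\sigma^2(t_n-\alpha_ns_n).$$
By induction, $0\le s_{n+1}\le2\sigma^2/(1-\theta)$ as long as $t_n>1/2$. So halving the error takes at least $(1-\theta)/(4\sigma^2)$ iterations, however the parameters are selected in these ranges.

*Inertia of residual length.* The recursion (1.6) with $\gamma=1/42$ gives $t_1=1-\sigma^2/21$ and
$$t_{n+1}=\Big(1-\frac{\sigma^2}{21}\Big)\Big(1-\frac{\sigma}{2\sqrt{42}}\Big)t_n,\qquad n\ge1.$$
So the error is halved within $2+9/\sigma$ iterations.

**Remark 4.2.** The example illustrates two points.

(1) The gain is of order $1/\sigma$, in agreement with Theorem 3.8 (ii). For $\sigma=10^{-4}$ and $\theta=0.9$, the two counts are at least $2\,500\,000$ and at most $90\,002$.

(2) The first inertial coefficient of (1.6) is $\alpha_1=\sqrt{42}\,t_1/(4\sigma)$, which is unbounded as $\sigma\to0$. The method thus makes use of the absence of an upper bound in (1.5).
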